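# Cluster-Preserving Representations Are NP-Hard to Learn Below a Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Parulekar et al. (2023) showed that minimizers of the InfoNCE loss preserve the clusters in the data, even with disjoint augmentation sets, provided the augmentations are intertwined relative to the function class. They quantify intertwining by a regularity parameter $\delta$, and the most they require of it is $\delta\ge0.4$. We show that this guarantee cannot be made algorithmic, even when each bit of the representation is a halfspace through the origin. For every $\delta<1$, on realizable $\delta$-regular datasets, it is NP-hard under randomized reductions to improve on the InfoNCE loss of a constant representation by any fixed amount. It is equally hard to compute, by any method, a short representation that beats random guessing on even one balanced downstream task. The constant $1$ is sharp. Our hard datasets are symmetric about the origin, and on such datasets with $\delta>1$ a polynomial-time algorithm attains error $1/(2\delta)+\epsilon$ on some balanced task.

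## 1 Introduction

Contrastive learning trains a representation to agree on an image and its augmentations and to disagree on unrelated images. A theory of the method has to explain why two different images with the same content also end up together. One explanation is that their augmentation sets overlap (Arora et al., 2019; HaoChen et al., 2021). Another is that the function class is too weak to separate them (Saunshi et al., 2022; HaoChen and Ma, 2022).

Parulekar et al. (2023) developed the second explanation for the InfoNCE loss. Their representations consist of $d$ binary classifiers from a class $\mathcal F$. They assume that a classifier which splits a cluster must also split some image from one of its augmentations. In the quantitative version, $\delta$-regularity, cutting a fraction $q\le1/2$ off a cluster must split a fraction $\delta q$ of its positive pairs. In the realizable setting they conclude that every global minimizer of the loss preserves clusters.

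The two explanations differ in a way that statements about minimizers do not reveal. If overlaps connect each cluster, then the clusters of a finite dataset are the connected components of a known graph. Intertwining also determines the clusters, but it supplies no procedure for finding them. We ask whether an efficient procedure exists when $\mathcal F$ is easy to learn from labels, and how much regularity it needs.

**Main Contributions.** We take $\mathcal F$ to be the halfspaces through the origin in $\mathbb R^N$. The learner sees every natural image and every augmentation. There are $2^d$ clusters of equal size, the natural images are symmetric about the origin, and some $d$ halfspaces map the clusters bijectively to $\{-1,1\}^d$. For every $\delta>0$, exhaustive search recovers the clusters exactly without labels. For efficient algorithms we find a threshold at $\delta=1$.

**(Below the Threshold)** Fix $\delta<1$ and suppose $\mathsf{NP}\ne\mathsf{RP}$. No polynomial-time algorithm finds a representation in $\mathcal F^d$ whose InfoNCE loss is a fixed amount below that of a constant. Moreover, no polynomial-time algorithm, whatever its loss or architecture, attains error $1/2-N^{-c}$ on a balanced task of its own choosing. Under the randomized exponential time hypothesis, this remains true with time $2^{N^c}$ and $N^c$ adaptively chosen labels. The hard datasets have inverse-polynomial margin, so with enough labels the Perceptron learns them.

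**(Above the Threshold)** Fix $\delta>1$. Then rounding a semidefinite program gives, without labels, a classifier with error at most $1/(2\delta)+\epsilon$ on some balanced task. The lower bound therefore cannot be extended past $\delta=1$.

### 1.1 Related Work

Learning from pairs that share a label has long been studied as co-training. Regularity resembles the expansion condition of Balcan, Blum and Yang (2004). Halfspaces can be co-trained efficiently when the two views are independent given the label (Balcan and Blum, 2010), and when they are weakly dependent and the data are centered and have a margin (Blum and Mansour, 2017). Both conditions force augmentation sets to overlap. With no such condition, finding a nontrivial consistent halfspace is NP-hard, a result that Balcan and Blum attribute to Flaxman.

The closest lower bound is due to Saket (2021), for learning from label proportions. Given constraints on pairs of points that some halfspace satisfies, he shows that it is NP-hard to satisfy a $1/2+o(1)$ fraction with any function of constantly many halfspaces. Thus a gap of $1$ versus $1/2$ for pair constraints is known. That theorem makes no regularity promise on its satisfiable instances, and it restricts the form of the output. Our reduction has to control *every* halfspace on a satisfiable instance, including those that cut a single image off a cluster, and it does so with the optimal constant. This requirement is analogous to strong soundness for probabilistically checkable proofs (Dinur, Goldreich and Gur, 2019). Other hardness results for contrastive learning concern local optima of triplet objectives (Yan et al., 2025) and statistical query learning of retrieval encoders (Wikum et al., 2026).

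We borrow several tools. Enforcing linear constraints by projecting the data is the folding technique used for halfspaces by Khot and Saket (2008). Lemma A.2 is a real, quantitative variant of the rank gaps for moment matrices of Khot and Saket (2014) and Guruswami, Ren and Tang (2026). Lemma A.1 uses precision sampling (Andoni, Krauthgamer and Onak, 2011), and random geometric scales appear in Guruswami and Saket (2023). Recovering an NP witness from a weak predictor by list decoding goes back to Kumar and Sivakumar (1999). The algorithm in Section 5 is hyperplane rounding (Goemans and Williamson, 1995), applied to pair constraints as in Saket (2021).

## 2 Problem Formulation

We use the model of Parulekar et al. (2023) and refer to their statements by the numbering of the arXiv version.

**Images and augmentations.** The input is a finite set $D_\circ\subset\mathbb Q^N$ of natural images and a finite set $\Lambda$ of augmentations. Each augmentation is given by the table of its values on $D_\circ$. We write $A(x)=\{\mathcal A(x):\mathcal A\in\Lambda\}$, and $D$ for the set of all natural and augmented images. A positive pair $(x,x^+)$ consists of a uniform $x\in D_\circ$ and its image under a uniform element of $\Lambda$.

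**Clusters.** The set $D$ is partitioned into clusters, and each image shares a cluster with its augmentations. The partition is hidden from the learner.

**Representations.** Let $f_w(x)=\operatorname{sign}\langle w,x\rangle$, and let
$$\mathcal F=\{f_w:\ \langle w,x\rangle\ne0\text{ for all }x\in D\},\qquad \mathcal G=\mathcal F^d .$$
A representation $g\in\mathcal G$ takes values in $\mathcal H_d=\{-1,1\}^d$ and is specified by its weight vectors. The margin of $f_w$ is $\min_{x\in D}|\langle w,x\rangle|/(\|w\|_2\|x\|_2)$.

**Goal of pretraining.** A task is a function $h:D\to\{-1,1\}$ that is constant on each cluster. It is *balanced* if it has mean zero on $D_\circ$. For any map $g$ on $D_\circ$, define
$$\operatorname{err}_h(g)=\min_\omega\ \mathbb P_{x\sim D_\circ}[\omega(g(x))\ne h(x)],$$
where the head $\omega$ is an arbitrary function. A constant $g$ has error $1/2$ on every balanced task.

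### 2.1 InfoNCE loss

With inverse temperature $\beta>0$ and independent uniform negatives $x_1^-,\dots,x_\ell^-\in D_\circ$, the loss is
$$\mathcal L(g)=\mathbb E\log\Big(1+\sum_{i=1}^\ell e^{\beta g(x)^\top(g(x_i^-)-g(x^+))}\Big).$$
A constant representation has loss $\log(1+\ell)$. If $g^*$ is constant on clusters and uniform on $\mathcal H_d$, then Jensen's inequality gives
$$\mathcal L(g^*)\le\log\Big(1+\ell\Big(\frac{1+e^{-2\beta}}2\Big)^d\Big).\tag{1}$$
For large $\beta$ and $\ell$, this is about $d\log2$ below the loss of a constant.

## 3 Regular Datasets

**Definition 3.1 ($\delta$-Regularity).** A dataset is $\delta$-regular if, for every $f\in\mathcal F$ and every cluster $\Gamma$,
$$\mathbb P[f(x)\ne f(x^+)\mid x\in\Gamma]\ \ge\ \delta\min_{\sigma\in\{-1,1\}}\mathbb P[f(x)\ne\sigma\mid x\in\Gamma].$$

For disjoint augmentation sets of equal size, this is Definition 5.2 of Parulekar et al.

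**Definition 3.2 ($(d,\delta)$-Dataset).** A $(d,\delta)$-dataset is a $\delta$-regular dataset with the following properties.

1. All natural and augmented images are distinct, and $D_\circ=-D_\circ$.
2. There are $2^d$ clusters $\Gamma_y$, $y\in\mathcal H_d$, of equal size.
3. Some $g^*\in\mathcal G$ equals $y$ on $\Gamma_y$ for every $y$.

For $\delta>0$, a classifier that splits no positive pair is constant on each cluster. Such a dataset therefore satisfies the intertwining and realizability assumptions of Parulekar et al. (Assumptions 3.2 and 4.3). For $d>3$ and $\beta$ above a constant multiple of $\log d$, their Theorems 4.5 and 4.6 state that every minimizer of $\mathcal L$ has zero error on every task. More directly, any uniform $g\in\mathcal G$ that splits no positive pair is a bijection on clusters, and exhaustive search finds one.

Values $\delta>1$ do occur. Let $Z=-Z$ be a finite set of unit vectors. Give $\Gamma_y$ the natural images $(y,z)$ for $z\in Z$, and use the single augmentation $(y,z)\mapsto(y,-2z)$. On one cluster a halfspace has the form $\operatorname{sign}(b+\langle u,z\rangle)$, say with $b\ge0$. If it is negative at $z$, it splits the pairs at both $z$ and $-z$. This is therefore a $(d,2)$-dataset.

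## 4 Results Below the Threshold

Our main result encodes a Boolean formula as a dataset whose only approximately aligned halfspaces come from a satisfying assignment.

**Theorem 4.1.** *Fix $d\ge1$ and $\epsilon\in(0,1)$. A deterministic polynomial-time algorithm maps each 3CNF formula $\varphi$ in $n\ge3$ variables to images and augmentations in $\mathbb Q^N$, where $n\le N\le n^{O(1)}$, with the following properties.*

*(a) If $\varphi$ has exactly one satisfying assignment, the output is a $(d,1-\epsilon)$-dataset, and each coordinate of $g^*$ has margin at least $1/N$.*

*(b) In that case, the assignment can be computed in polynomial time from the table of any $\psi:D_\circ\to[-1,1]$ such that $|\mathbb E[\psi(x)h(x)]|\ge1/n$ for some balanced task $h$.*

*(c) If $\varphi$ is unsatisfiable, then $\mathbb E[f(x)f(x^+)]\le\epsilon$ for every $f\in\mathcal F$.*

*Proof sketch.* A *test* evaluates a constant number of integer affine forms at an assignment. An image has one pixel for each test and each possible answer. A natural image is supported on one test and has random signs and magnitudes there. An augmentation multiplies each pixel by a positive gain. The cluster of an image is given by its signs at the correct answer. Augmentations preserve all signs, so we can generate them without knowing which answer is correct.

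A weight vector assigns a table of weights to each test. We project the images so that these tables must have mutually consistent moments that respect the clauses. Every weight vector then consists of a *signal*, placed on the correct answers, and a *remainder*. On most tests, which we call typical, a nonzero remainder has many entries within a polynomial factor of its largest one. The gains vary so widely that a single pixel decides the output of the halfspace. When the remainder competes with the signal, two augmentations usually have different deciding pixels, and their labels are nearly uncorrelated.

This gives an additive estimate, whereas regularity is multiplicative and must hold for arbitrarily small minorities. We therefore let the augmentation gains range much more widely than the natural magnitudes. If even one natural image on a typical test disagrees with the signal, about half of the pairs on that test are split, while at most about half of its natural images disagree. If one natural image on an atypical test disagrees, the remainder is large on all typical tests, and about half of the pairs in the entire cluster are split. Both cases give a ratio close to $1$. The full proof is in Appendix A. ∎

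Below, randomized algorithms are required to succeed with probability at least $2/3$ on every $(d,\delta)$-dataset of sufficiently large dimension.

**Corollary 4.2.** *Fix $d,\ell\ge1$, $\beta>0$, $\delta\in(0,1)$ and $\epsilon>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm, given a $(d,\delta)$-dataset, finds $g\in\mathcal G$ with $\mathcal L(g)\le\log(1+\ell)-\epsilon$.*

Compared with (1), no fixed fraction of the available improvement can be obtained efficiently.

### 4.1 Downstream Lower Bounds

One might hope to avoid Corollary 4.2 by changing the loss, enlarging the architecture or collecting some labels. The next result covers all three. The randomized exponential time hypothesis (ETH) asserts that, for some $c_0>0$, 3SAT on $n$ variables has no bounded-error algorithm running in time $2^{c_0n}$.

**Corollary 4.3.** *Fix $d\ge1$ and $\delta\in(0,1)$. There is $c>0$ for which the following problem is hard: given a $(d,\delta)$-dataset in dimension $N$, output any map $g$ on $D_\circ$ that takes at most $N^c$ values and satisfies $\operatorname{err}_h(g)\le1/2-N^{-c}$ for at least one balanced task $h$. Specifically:*

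*(i) Unless $\mathsf{NP}=\mathsf{RP}$, the problem has no randomized polynomial-time algorithm.*

*(ii) Under randomized ETH, it has no algorithm whose running time is $2^{N^c}$ times a polynomial in the input size, even if the algorithm may adaptively ask for the clusters of $N^c$ images.*

Some bound on the number of values is needed, because an arbitrary head on the identity map has zero error. Part (ii) applies in particular to the final binary predictor of any semi-supervised method, whatever the width of its internal representation. With unlimited time, $2^d$ labels suffice to solve any task exactly. Both corollaries are proved in Appendix B.

## 5 Results Above the Threshold

Theorem 4.1 makes it hard to split noticeably fewer than half of the positive pairs. Splitting at most about half is easy, and once $\delta>1$ this already carries information about the clusters.

**Theorem 5.1.** *Let $\delta>1$ and $\epsilon\in(0,1/2)$. Given a $(d,\delta)$-dataset and no labels, a randomized algorithm running in time polynomial in the input size and $1/\epsilon$ finds $f\in\mathcal F$ with $\operatorname{err}_h(f)\le1/(2\delta)+\epsilon$ for some balanced task $h$.*

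*Proof.* Consider the convex set of symmetric matrices
$$\{W:\ W\succ0,\ \operatorname{tr}W<1,\ x^\top Wx^+>0\text{ for every positive pair}\}.$$
The first coordinate of $g^*$ has a weight vector $w_1$ of polynomial bit length, since it solves a rational system of strict linear inequalities. So the set contains a ball of radius $2^{-\mathrm{poly}}$ around a positive multiple of $w_1w_1^\top+2^{-\mathrm{poly}}I$. The ellipsoid method therefore finds a point $W$ of the set in polynomial time.

Draw $w\sim\mathcal N(0,W)$. Almost surely $f_w\in\mathcal F$. For each positive pair, $\langle w,x\rangle$ and $\langle w,x^+\rangle$ are positively correlated centered Gaussians, so their signs differ with probability less than $1/2$. By Markov's inequality, with probability at least $\epsilon$ the classifier $f_w$ splits at most a $1/2+\epsilon$ fraction of the pairs. Let $f$ be the best of $O(1/\epsilon)$ draws, each computed to polynomially many bits.

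On each cluster, let $h$ be the majority value of $f$ on the natural images. Negation exchanges the natural images of $\Gamma_y$ and $\Gamma_{-y}$ and flips $f$. We can therefore break ties so that $h$ takes opposite values on these two clusters, which makes $h$ balanced. Averaging Definition 3.1 over the clusters gives $\mathbb P[f(x)\ne h(x)]\le(1/2+\epsilon)/\delta$. ∎

Thus the problem in Corollary 4.3 is hard for every fixed $\delta<1$ and solvable in polynomial time for every fixed $\delta>1$.

## 6 Conclusion

Intertwined augmentations can replace overlap in identifying clusters, but they cannot in general replace it in computing them. For halfspaces through the origin on symmetric data, the regularity needed to beat random guessing efficiently has a threshold at $1$. The value $0.4$ assumed by Parulekar et al. lies below it. An efficient version of their guarantee needs additional structure in the data.

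Our bounds are worst-case, and the algorithm above the threshold gives only weak recovery. We leave open the case $\delta=1$, exact recovery for $\delta>1$, and the threshold for halfspaces with a bias term.

## Appendix A: Proof of Theorem 4.1

Let $\eta\le\epsilon^2/24$ be a power of $1/2$, and set
$$\gamma=\sqrt{6\eta}\le\epsilon/2,\qquad r=1+2/\eta^2,\qquad m=8r^2 .$$
These are constants. We write $\mathrm{poly}$ for $n^C$, where $C$ depends only on $d$ and $\epsilon$ and may change from line to line.

In the analysis, $\varphi$ has at most one satisfying assignment. We call it $z^*$, and we put $z^*=0$ if there is none. The construction itself never uses $z^*$.

Lists may contain repetitions and are sampled uniformly. The symbol $\circ$ denotes the entrywise product. We use the standard fact that, for a prime power $P$, one can generate $V$ pairwise independent uniform variables on $P$ values from an explicit list of size polynomial in $V$ and $P$.

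### A.1 Making one term dominate

An index $i$ *dominates* a nonzero vector $a$ if $|a_i|\ge2\sum_{j\ne i}|a_j|$. In that case $\sum_ja_j$ has the sign of $a_i$ and absolute value at least $\|a\|_\infty/2$.

**Lemma A.1.** *Fix $\zeta\in(0,1)$. For $V\ge2$, one can construct in time $V^{O(1)}$ a list $\mathcal U$ of vectors in $\{1,\dots,V^{O(1)}\}^V$ such that, for every nonzero $a\in\mathbb R^V$,*
$$\mathbb P_{u\sim\mathcal U}[\text{some index dominates }u\circ a]\ge1-\zeta .$$

*Proof.* Put $\tau=\zeta/6$, and choose an integer $k\ge2$ with $(1-\tau^3)^{k-2}\le\tau^2/12$. Let $P$ be the least prime that is at least $Vk/\tau$. Let $J_1,\dots,J_V$ be pairwise independent and uniform on $\{1,\dots,P\}$, and set $u_i=\lceil(P/J_i)^k\rceil$.

For the analysis, let $U_i=(J_i-\Theta_i)/P$, where the $\Theta_i$ are independent and uniform on $[0,1)$. The $U_i$ are pairwise independent and uniform on $(0,1]$. Except with probability $\tau$, every $J_i$ exceeds $k$, and then
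$$\tfrac13U_i^{-k}\le u_i\le2U_i^{-k}\quad\text{for all }i.\tag{2}$$
Scale $a$ so that the numbers $\theta_i=|a_i|^{1/k}$ sum to $1$. Put $Z_i=\theta_i/U_i$, so that $\mathbb P[Z_i\ge t]=\min(1,\theta_i/t)$. We need three further events.

1. *$\max_iZ_i\ge\tau$.* This is certain if some $\theta_i\ge\tau$. Otherwise the number of $i$ with $Z_i\ge\tau$ has mean $1/\tau$ and variance at most $1/\tau$. By Chebyshev's inequality the event fails with probability at most $\tau$.
2. *$\sum_i\min(Z_i,\tau)^2\le1$.* The sum has mean at most $\sum_i\int_0^\tau2t(\theta_i/t)\,dt=2\tau$. So the event fails with probability at most $2\tau$.
3. *No $i\ne j$ have $Z_i\ge\tau$ and $(1-\tau^3)Z_i\le Z_j\le Z_i$.* Given any value $Z_i\ge\tau$, the condition on $Z_j$ has probability at most $2\tau^2\theta_j$. So the event fails with probability at most $\sum_{i,j}(\theta_i/\tau)\,2\tau^2\theta_j=2\tau$.

Suppose all three hold, and let $Z_i$ be the maximum. For $j\ne i$, the ratio $Z_j/Z_i$ is at most $1-\tau^3$ and at most $\min(Z_j,\tau)/\tau$. Hence
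$$\sum_{j\ne i}(Z_j/Z_i)^k\le(1-\tau^3)^{k-2}/\tau^2\le1/12 .$$
Since $Z_j^k=|a_j|U_j^{-k}$, (2) shows that $i$ dominates $u\circ a$. The total failure probability is at most $6\tau=\zeta$. ∎

### A.2 Tests and tables

We identify a conjunction of literals with its indicator function on $\{0,1\}^n$. Let $\mathsf M$ be a linear functional on the real functions of degree at most $8r$ on $\{0,1\}^n$. Call $\mathsf M$ *admissible* if it vanishes on every conjunction of at most $8r$ literals that contains the negations of all literals of some clause. Evaluation at a satisfying assignment is admissible.

Let $\bar z_i$ be the literal on variable $i$ that is false at $z^*$. Define
$$\bar z^I=\prod_{i\in I}\bar z_i,\qquad\|\mathsf M\|=\max_{|I|\le8r}|\mathsf M(\bar z^I)| .$$

**Lemma A.2.** *Let $\mathsf M$ be admissible. If $\varphi$ is satisfiable, assume also that $\mathsf M(1)=0$. Then there are conjunctions $A_1,\dots,A_r,B_1,\dots,B_r$, each of at most $4r$ literals, such that*
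$$\big|\det[\mathsf M(A_iB_j)]_{i,j\le r}\big|\ge c_r\|\mathsf M\|^r,$$
*where $c_r>0$ depends only on $r$.*

*Proof.* Assume $\mathsf M\ne0$. Choose $I$ to maximize $(2r)^{-|I|}|\mathsf M(\bar z^I)|$, and let $\kappa=|\mathsf M(\bar z^I)|$. Then $\kappa\ge(2r)^{-8r}\|\mathsf M\|$, and $|\mathsf M(\bar z^J)|\le\kappa/(2r)$ for every $J\subsetneq I$. If $\varphi$ is satisfiable, then $I\ne\emptyset$. So in either case no satisfying assignment satisfies $\bar z^I$.

**Case 1: $|I|\ge r$.** Choose distinct subsets $J_1,\dots,J_r$ of $I$ of size $\lfloor|I|/2\rfloor$. Put $A_i=\bar z^{J_i}$ and $B_j=\bar z^{I\setminus J_j}$. The diagonal entries of the matrix equal $\mathsf M(\bar z^I)$. For $i\ne j$, the set $J_i\cup(I\setminus J_j)$ is a proper subset of $I$, so that entry is at most $\kappa/(2r)$ in absolute value. All singular values are therefore at least $\kappa/2$.

**Case 2: $|I|<r$.** Let $C$ be a conjunction of at most $4r-3$ literals that no satisfying assignment satisfies, with $\mathsf M(C)\ne0$. We claim that some triple of variables has two different assignments $E,E'$ with
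$$|\mathsf M(CE)|,\ |\mathsf M(CE')|\ \ge\ |\mathsf M(C)|/8 .$$

Suppose not. For each triple, the eight numbers $\mathsf M(CE)$ sum to $\mathsf M(C)$, so exactly one assignment $E$ reaches the threshold. If $L$ is a literal on the triple that this $E$ makes false, then $\mathsf M(CL)$ is a sum of four of the other seven numbers. Hence
$$|\mathsf M(CL)|<|\mathsf M(C)|/2<|\mathsf M(C(1-L))| .$$
This comparison does not depend on the triple. So the selected assignments are all restrictions of a single $z\in\{0,1\}^n$. Each has $\mathsf M(CE)\ne0$, so none contradicts $C$ and none falsifies a clause. Thus $z$ satisfies both $C$ and $\varphi$, a contradiction.

Apply the claim $r$ times, starting from $C_0=\bar z^I$. At step $i$, set $A_i=B_i=C_{i-1}E$ and $C_i=C_{i-1}E'$. The $A_i$ have at most $4r$ literals and are pairwise contradictory. The matrix is therefore diagonal, with diagonal entries at least $8^{-r}\kappa$ in absolute value. ∎

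**Tests.** Let $\mathcal B$ be the list from Lemma A.1 with $V=n+1$ and $\zeta=\eta/m$. We regard $b\in\mathcal B$ as the affine form $b(z)=b_0+\sum_ib_iz_i$. For every $a\in\mathbb R^{n+1}$,
$$\mathbb P_{b\sim\mathcal B}\big[\,|\langle b,a\rangle|\ge\|a\|_\infty/2\,\big]\ge1-\eta/m.\tag{3}$$
Let $p$ be the least prime above $8n^7$. A *test* is an element $S=(t,b^1,\dots,b^m)$ of $\mathcal S=\mathbb F_p\times\mathcal B^m$. Its answer at $z\in\{0,1\}^n$ is the integer vector
$$S(z)=\Big(\sum_{i=1}^n(t^i\bmod p)\,z_i,\ b^1(z),\dots,b^m(z)\Big).$$
All answers lie in $\Omega=\{0,\dots,Q\}^{m+1}$ for some $Q\le\mathrm{poly}$. Both $|\mathcal S|$ and $|\Omega|$ are at most $\mathrm{poly}$. The first coordinate of an answer $\alpha$, written $\alpha_0$, is included for the decoding in Section A.6.

**Tables.** Let $\mathcal W$ be the space of arrays $w\in\mathbb R^{\mathcal S\times\Omega}$ for which some admissible $\mathsf M$ satisfies
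$$\sum_{\alpha\in\Omega}w_{S,\alpha}\,q(\alpha)=\mathsf M\big(q(S(\cdot))\big)\tag{4}$$
for every test $S$ and every polynomial $q$ of degree at most $8r$. It suffices to impose (4) for monomials, so a rational basis of $\mathcal W$ is computable in polynomial time. If $\varphi$ is satisfiable, the array $w^*_{S,\alpha}=\mathbf 1[\alpha=S(z^*)]$ belongs to $\mathcal W$.

We view $v\in\mathcal W^d$ as an array with entries $v_{S,\alpha}\in\mathbb R^d$. Let $v_S^{(i)}$ be the $i$-th largest of the numbers $\|v_{S,\alpha}\|_\infty$, $\alpha\in\Omega$.

**Lemma A.3.** *There is $K=\mathrm{poly}$ with the following property. Let $v\in\mathcal W^d$. If $\varphi$ is satisfiable, assume also that $\sum_\alpha v_{S,\alpha}=0$ for all $S$. Then there is $\nu\ge0$ such that*

*(i) $v_S^{(1)}\le K(\nu+v_S^{(r)})$ for every test $S$, and*

*(ii) $\nu\le Kv_S^{(r)}$ for at least a $1-\eta$ fraction of the tests.*

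*Proof.* Let $\mathsf M_1,\dots,\mathsf M_d$ be functionals as in (4) for the $d$ coordinates of $v$, and put $\nu=\max_k\|\mathsf M_k\|$. Taking $q=1$ shows that each satisfies the hypothesis of Lemma A.2. If $F$ is a product of at most $8r$ affine forms with coefficients bounded by $\mathrm{poly}$, then expanding in the monomials $\bar z^I$ gives
$$|\mathsf M_k(F)|\le\mathrm{poly}\cdot\nu.\tag{5}$$

(i) Let $\alpha^1,\dots,\alpha^{r-1}$ index the $r-1$ largest entries of $v_S$, in decreasing order. For each $i\ge2$, choose a coordinate $j_i$ in which $\alpha^i$ differs from $\alpha^1$, and put
$$q(\alpha)=\prod_{i=2}^{r-1}(\alpha_{j_i}-\alpha^i_{j_i}).$$
Then $q$ vanishes at $\alpha^2,\dots,\alpha^{r-1}$, while $|q(\alpha^1)|\ge1$ and $|q|\le Q^r$ on $\Omega$. By (4) and (5), $v_S^{(1)}\le\mathrm{poly}\cdot\nu+|\Omega|Q^rv_S^{(r)}$.

(ii) Assume $\nu>0$, and fix $k$ with $\|\mathsf M_k\|=\nu$. Divide $b^1,\dots,b^m$ into $2r$ groups of $4r$ forms, with products $A_1,\dots,A_r,B_1,\dots,B_r$. Put $H=[\mathsf M_k(A_iB_j)]_{i,j}$. Each form enters exactly one row or one column, so $\det H$ is multilinear in $b^1,\dots,b^m\in\mathbb R^{n+1}$.

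Literals and the constant $1$ are affine forms whose coefficient vectors have $\ell_1$ norm at most $2$. By Lemma A.2, some coefficient of this multilinear form therefore has absolute value at least $2^{-m}c_r\nu^r$. Now substitute random elements of $\mathcal B$ for $b^1,\dots,b^m$, one at a time. By (3), each substitution leaves a coefficient at least half as large as the previous largest, except with probability $\eta/m$. Thus $|\det H|\ge4^{-m}c_r\nu^r$ for at least a $1-\eta$ fraction of the tests. For these tests, (5) implies that the least singular value of $H$ is at least $\nu/\mathrm{poly}$.

On the other hand, (4) gives $H=\sum_\alpha(v_{S,\alpha})_k\,H_\alpha$, where each $H_\alpha$ has rank at most one and entries at most $Q^{8r}$. Keeping only the terms $\alpha^1,\dots,\alpha^{r-1}$ produces a singular matrix within $\mathrm{poly}\cdot v_S^{(r)}$ of $H$ in operator norm. Hence $\nu\le\mathrm{poly}\cdot v_S^{(r)}$. ∎

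### A.3 Signs and gains

Identify $\Omega$ with a subset of $\mathbb F_2^{\lceil\log_2|\Omega|\rceil}$. A *sign pattern* is an affine map $\pi$ from this space to $\mathbb F_2^d$, with values written multiplicatively as elements of $\mathcal H_d$. There are at most $(4|\Omega|)^d$ patterns. The values of a uniform pattern at any three distinct points are independent and uniform.

**Lemma A.4.** *For any $2\le K'\le\mathrm{poly}$, one can construct in polynomial time a list $\mathcal R(K')$ of gain vectors in $\{1,\dots,\mathrm{poly}\}^\Omega$ with the following properties. Fix $\alpha^*\in\Omega$, $y\in\mathcal H_d$ and vectors $w_\alpha\in\mathbb R^d$. Let $\pi$ be uniform subject to $\pi(\alpha^*)=y$, and let $\rho\sim\mathcal R(K')$ be independent of $\pi$. Put*
$$a_\alpha=\langle w_\alpha,\pi(\alpha)\rangle,\qquad F(\pi,\rho)=\operatorname{sign}\sum_\alpha\rho_\alpha a_\alpha,$$
*with $\operatorname{sign}0=1$.*

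*(i) Suppose that, for some $\mu>0$, we always have $\|a\|_\infty\le K'\mu$, and at least $r-1$ indices $\alpha\ne\alpha^*$ have $\|w_\alpha\|_\infty\ge\mu$. Then $\mathbb E_\pi|\mathbb E_\rho F|\le\gamma$.*

*(ii) Suppose that $a_{\alpha^*}$ is nonzero with sign $\sigma$. Then $\mathbb P[F\ne\sigma]\le(1+\eta)/2$.*

*Proof.* Take $\mathcal U$ from Lemma A.1 with $V=|\Omega|$ and $\zeta=\eta$, and let $u_{\max}$ be its largest entry. Let $T$ be the least power of two with $2^{\eta T}\ge K'u_{\max}$. Then $\eta T$ is an integer and $2^T\le(K'u_{\max})^{2/\eta}\le\mathrm{poly}$. Define
$$\rho_\alpha=2^{\xi_\alpha}u_\alpha,$$
where $u\sim\mathcal U$ and, independently, the $\xi_\alpha$ are pairwise independent and uniform on $\{0,\dots,T-1\}$. If an index dominates $\rho\circ a$, we call it the *winner*.

We use the following symmetry. Let $\chi(\alpha)=(-1)^{\langle\theta,\alpha-\alpha^*\rangle}$ for an independent uniform binary vector $\theta$. Replacing $\pi$ by $\chi\pi$ preserves the conditional law of $\pi$. It multiplies $a_\alpha$ by $\chi(\alpha)$, so it preserves every $|a_\alpha|$ and the winner. Moreover, $\mathbb E[\chi(\alpha)\chi(\alpha')]=0$ for $\alpha\ne\alpha'$.

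For (ii), a winner exists with probability at least $1-\eta$. If it is $\alpha^*$, then $F=\sigma$. Conditional on any other winner, the symmetry shows that $F$ is uniform.

For (i), call $\alpha$ *strong* if $|a_\alpha|\ge\mu$ and $\xi_\alpha\ge(1-\eta)T$. Each of the $r-1$ given indices has $|a_\alpha|\ge\mu$ with probability at least $1/2$. Indeed, once the other signs are fixed, at least one sign for the largest coordinate of $w_\alpha$ achieves this. These indices are thus strong with probability at least $\eta/2$ each, pairwise independently. By Chebyshev's inequality, none is strong with probability at most $2/((r-1)\eta)=\eta$.

If there is a strong index, then $a\ne0$ and Lemma A.1 applies. So with probability at least $1-2\eta$ there are both a strong index and a winner $\hat\alpha$. In that case
$$2^{(1-\eta)T}\mu\le\rho_{\hat\alpha}|a_{\hat\alpha}|\le2^{\xi_{\hat\alpha}}u_{\max}K'\mu\le2^{\xi_{\hat\alpha}+\eta T}\mu,$$
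and hence $\xi_{\hat\alpha}\ge(1-2\eta)T$.

Draw a second, independent gain vector $\rho'$ with exponents $\xi'$, keeping the same $\pi$. The first winner is independent of $\xi'$, so its new exponent is at least $(1-2\eta)T$ with probability $2\eta$. Therefore, with probability at least $1-6\eta$, both draws have winners and the winners differ. By the symmetry, this event contributes zero to $\mathbb E[F(\pi,\rho)F(\pi,\rho')]$. It follows that $\mathbb E_\pi(\mathbb E_\rho F)^2\le6\eta=\gamma^2$, and Cauchy–Schwarz gives (i). ∎

### A.4 The dataset

Let $K$ be as in Lemma A.3. Put $K_1=4dK^2$, let $G$ be the largest entry in $\mathcal R(K_1)$, and put $K_2=4dK^2G^2|\Omega|$.

For a test $S$, a sign pattern $\pi$ and a gain vector $\rho$, let $X(S,\pi,\rho)\in(\mathbb R^d)^{\mathcal S\times\Omega}$ have entry $\rho_\alpha\pi(\alpha)$ at $(S,\alpha)$ and zeros on all other tests. Let $\Pi$ be the orthogonal projection onto $\mathcal W^d$, which is a rational matrix computable in polynomial time.

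- The natural images are $\Pi X(S,\pi,\rho)$, for all $S$, all $\pi$ and all $\rho\in\mathcal R(K_1)$.
- The augmentations are indexed by $\rho'\in\mathcal R(K_2)$. Augmentation $\rho'$ sends the image indexed by $(S,\pi,\rho)$ to $\Pi X(S,\pi,\rho\circ\rho')$.

There are polynomially many images. Since $\langle w,\Pi X\rangle=\langle\Pi w,X\rangle$, we need only consider weights $w\in\mathcal W^d$. For these,
$$\langle w,\Pi X(S,\pi,\rho)\rangle=\sum_\alpha\rho_\alpha\langle w_{S,\alpha},\pi(\alpha)\rangle.\tag{6}$$

Let $\Gamma_y$ consist of the images with $\pi(S(z^*))=y$. These sets have equal size. Conditional on $\Gamma_y$, the test is uniform, and the pattern is uniform subject to this one constraint.

Suppose $\varphi$ is satisfiable. Place $w^*$ in coordinate $j$ and zero in the others. Then (6) equals $\rho_{S(z^*)}\,y_j$ on $\Gamma_y$. This defines $g^*$. The inner products have absolute value at least $1$ and all norms are at most $\mathrm{poly}$, so the margin is at least $1/\mathrm{poly}$. We append zero coordinates until $N\ge n$ and this bound is at least $1/N$.

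The images come in opposite pairs, corresponding to $\pi$ and $-\pi$. We go through the nonzero pairs in turn and multiply each by the least positive integer that makes it different from all earlier pairs. This changes no label and no margin. If $\varphi$ is satisfiable, no image is zero, so conditions 1–3 of Definition 3.2 hold. If some image is zero, then $\mathcal F$ is empty and (c) is vacuous.

### A.5 Regularity and the unsatisfiable case

Fix $f=f_w\in\mathcal F$ with $w\in\mathcal W^d$, and fix $y\in\mathcal H_d$. Probabilities in this section are conditional on $x\in\Gamma_y$.

If $\varphi$ is satisfiable, let $\lambda=\sum_\alpha w_{S,\alpha}\in\mathbb R^d$, which by (4) does not depend on $S$, and put $v_{S,\alpha}=w_{S,\alpha}-w^*_{S,\alpha}\lambda$. Otherwise put $\lambda=0$ and $v=w$. In both cases Lemma A.3 applies to $v$ and provides $\nu$. Let $s=\langle\lambda,y\rangle$ and $\sigma=\operatorname{sign}s$. On $\Gamma_y$, expression (6) becomes
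$$\rho_{S(z^*)}\,s+\sum_\alpha\rho_\alpha\langle v_{S,\alpha},\pi(\alpha)\rangle.\tag{7}$$
For each test define
$$\operatorname{dis}_S=\mathbb P[f(x)\ne\sigma\mid S],\qquad\operatorname{cut}_S=\mathbb P[f(x)\ne f(x^+)\mid S].$$
Natural gains lie between $1$ and $G$, so (7) gives
$$\operatorname{dis}_S>0\ \Longrightarrow\ v_S\ne0\ \text{ and }\ |s|\le dG|\Omega|\,v_S^{(1)}.\tag{8}$$

Call $S$ *typical* if $\nu\le Kv_S^{(r)}$. By Lemma A.3, at least a $1-\eta$ fraction of the tests are typical, and
$$v_S^{(1)}\le2K^2v_S^{(r)}\ \text{ if $S$ is typical},\qquad v_S^{(1)}\le2K\nu\ \text{ otherwise}.\tag{9}$$
Call a typical test *noisy* if $v_S^{(r)}>0$ and $|s|\le2dK^2G|\Omega|\,v_S^{(r)}$.

**Claim A.5.** *If $S$ is noisy, then $\operatorname{cut}_S\ge(1-\gamma)/2$.*

*Proof.* Fix the natural gain vector $\rho$. We apply Lemma A.4(i) to the weights $\rho_\alpha w_{S,\alpha}$, with $\alpha^*=S(z^*)$, $\mu=v_S^{(r)}$ and $K'=K_2$. Since $w_S$ and $v_S$ agree away from $\alpha^*$, at least $r-1$ other indices have weights of norm at least $\mu$. By (9), every term satisfies
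$$|a_\alpha|\le G(|s|+dv_S^{(1)})\le K_2\mu .$$
The lemma gives $\mathbb E_\pi|\mathbb E_{\rho'}f(x^+)|\le\gamma$. Hence $\mathbb E[f(x)f(x^+)\mid S]\le\gamma$. ∎

**Claim A.6.** *If $S$ is typical and $\operatorname{dis}_S>0$, then $S$ is noisy and $\operatorname{dis}_S\le(1+\gamma)/2$.*

*Proof.* That $S$ is noisy follows from (8) and (9). If $|s|>dv_S^{(1)}$, the term $\langle w_{S,S(z^*)},y\rangle$ is nonzero with sign $\sigma$. Lemma A.4(ii) then gives the bound, since $\eta\le\gamma$. Otherwise every term satisfies
$$|\langle w_{S,\alpha},\pi(\alpha)\rangle|\le2dv_S^{(1)}\le K_1v_S^{(r)} .$$
Lemma A.4(i), applied to the natural gains, gives $|\mathbb E[f(x)\mid S]|\le\gamma$. ∎

We now prove regularity.

**Case 1: some atypical test has $\operatorname{dis}_S>0$.** The existence of an atypical test implies $\nu>0$. By (8) and (9), $|s|\le2dKG|\Omega|\nu$. Every typical test $S'$ has $\nu\le Kv_{S'}^{(r)}$ and is therefore noisy. By Claim A.5,
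$$\mathbb P[f(x)\ne f(x^+)]\ge\frac{(1-\eta)(1-\gamma)}2\ge\frac{1-\epsilon}2 .$$
This suffices, because the minimum in Definition 3.1 is at most $1/2$.

**Case 2: every atypical test has $\operatorname{dis}_S=0$.** By Claims A.5 and A.6, every test satisfies
$$\operatorname{cut}_S\ge\frac{1-\gamma}{1+\gamma}\operatorname{dis}_S\ge(1-\epsilon)\operatorname{dis}_S .$$
Averaging over $S$ gives $\mathbb P[f(x)\ne f(x^+)]\ge(1-\epsilon)\,\mathbb P[f(x)\ne\sigma]$.

This completes the proof of (a).

For (c), we have $s=0$. No table $v_S=w_S$ is zero, since $f_w\in\mathcal F$. By (9), every typical test is noisy. Claim A.5 gives $\mathbb E[f(x)f(x^+)]\le\gamma+\eta\le\epsilon$ conditional on each $\Gamma_y$, and hence unconditionally.

### A.6 Decoding

We use the following theorem of Guruswami and Sudan (1999). Given $M$ distinct points of $\mathbb F_p^2$, one can list, in time polynomial in $M$ and $p$, all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{nM}$ of the points. The points may share first coordinates.

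Let $\psi$ and $h$ be as in (b). View $h$ as a mean-zero function $\mathcal H_d\to\{-1,1\}$. There are constantly many such functions, so we may try them all. Define
$$\hat\psi(S,\alpha)=\mathbb E_{\pi,\rho}\big[\psi(S,\pi,\rho)\,h(\pi(\alpha))\big].$$
The functions $\pi\mapsto h(\pi(\alpha))$, $\alpha\in\Omega$, are orthonormal by pairwise independence. Bessel's inequality gives $\sum_\alpha\hat\psi(S,\alpha)^2\le1$. The hypothesis says that $|\mathbb E_S\,\hat\psi(S,S(z^*))|\ge1/n$, so $\mathbb E_S\,\hat\psi(S,S(z^*))^2\ge1/n^2$.

For $(t,a)\in\mathbb F_p^2$, compute
$$Y(t,a)=\mathbb E\Big[\sum_{\alpha:\ \alpha_0\equiv a\ (\mathrm{mod}\ p)}\hat\psi(S,\alpha)^2\ \Big|\ \text{the first entry of $S$ is }t\Big],$$
and keep the points with $Y(t,a)\ge1/(2n^2)$. Since $\sum_aY(t,a)\le1$, we keep $M\le2n^2p$ points.

The polynomial $Z(t)=\sum_{i=1}^nz_i^*t^i$ over $\mathbb F_p$ satisfies $\mathbb E_tY(t,Z(t))\ge1/n^2$. As $Y\le1$, its graph contains at least $p/(2n^2)$ of the kept points. Because $p>8n^7$,
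$$\frac p{2n^2}>\sqrt{2n^3p}\ge\sqrt{nM}.$$
So $Z$ appears in the Guruswami–Sudan list. Checking the coefficients of each listed polynomial against $\varphi$ finds $z^*$. This proves (b) and completes the proof of Theorem 4.1. ∎

## Appendix B: Proofs of the Corollaries

We use the theorem of Valiant and Vazirani (1986), followed by the standard solution-preserving reduction to 3CNF. It gives a randomized polynomial-time map on 3CNF formulas that preserves unsatisfiability. With inverse-polynomial probability, the map sends a satisfiable formula to one with exactly one satisfying assignment.

It therefore suffices to give a procedure that never accepts an unsatisfiable formula and accepts a uniquely satisfiable one with constant probability. Repeating it on polynomially many outputs of the map then decides 3SAT with one-sided error. We always stop the hypothetical algorithm at its time and query bounds.

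### B.1 Proof of Corollary 4.2

Apply the inequality of arithmetic and geometric means to the $\ell+1$ terms inside the logarithm. This gives
$$\mathcal L(g)\ge\log(1+\ell)+\frac{\beta\ell}{\ell+1}\Big(\|\mathbb Eg(x)\|_2^2-\mathbb E[g(x)^\top g(x^+)]\Big).$$
So if $\mathcal L(g)\le\log(1+\ell)-\epsilon$, some coordinate $f$ of $g$ has $\mathbb E[f(x)f(x^+)]\ge\epsilon/(\beta d)$.

Use Theorem 4.1 with a rational parameter $\epsilon'<\min\{1-\delta,\ \epsilon/(\beta d)\}$, and run the algorithm on the resulting dataset. Accept if some coordinate of its output belongs to $\mathcal F$ and satisfies $\mathbb E[f(x)f(x^+)]>\epsilon'$. By (a), a uniquely satisfiable formula is accepted with probability at least $2/3$. By (c), an unsatisfiable formula is never accepted. ∎

### B.2 Proof of Corollary 4.3

Use Theorem 4.1 with $\epsilon=1-\delta$, and take $c$ small enough that $N^{2c}\le n$. Suppose that $g$ takes at most $N^c$ values and $\operatorname{err}_h(g)\le1/2-N^{-c}$. The best head has correlation at least $2N^{-c}$ with $h$. Hence the indicator $\psi$ of some level set of $g$ satisfies
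$$|\mathbb E[\psi(x)h(x)]|\ge2N^{-2c}\ge1/n .$$
Run the decoder of Theorem 4.1(b) on every level set, and accept if it produces a satisfying assignment. This proves (i). The same proof applies if the error is measured on all of $D$: replace $\psi(x)$ by the average of the indicator over $\{x\}\cup A(x)$.

For (ii), fix the random choices of the algorithm and simulate it on each of the at most $2^{dN^c}$ sequences of answers to its queries. One sequence is the true one, so decoding every output succeeds with probability at least $2/3$. If the original 3SAT instance has $n_0$ variables, then $N\le n_0^C$ for a constant $C$ depending only on $d$ and $\delta$. For $c\le1/(2C)$, the total running time is $2^{O(\sqrt{n_0})}$, which contradicts randomized ETH. ∎
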